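# A numerical range test for strong convergence of the inertial KM-type extragradient scheme with odd or linear mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial KM-type extragradient scheme mixes two nonexpansive mappings $U$ and $V$ with weights that vary freely in a compact subinterval of $(0,1)$. We ask which mappings $U$ turn its weak convergence into strong convergence, whatever the odd mapping $V$ and the weights may be. For odd mappings on a symmetric set, we prove strong convergence when two of the three operators in the scheme jointly pass a series test on their numerical ranges. For linear $U$ of infinite multiplicity, with the variational inequality trivial, we prove that the test is also necessary. Products of orthogonal projections pass the test, while a Douglas–Rachford operator with the same fixed points can fail it.

**MSC:** 47H09; 47J26; 47A12

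**Keywords:** Hierarchical fixed point problem; Inertial KM-type scheme; Odd mapping; Numerical range; Strong convergence

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $\mathcal P_{\mathcal C}$ is the metric projection. The mappings $U,V:\mathcal C\to\mathcal C$ are nonexpansive, with fixed point sets $\mathrm F(U)$ and $\mathrm F(V)$. The mapping $h:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous. We call the data *odd* if $\mathcal C=-\mathcal C$ and $U,V,h$ are odd mappings.

In 2006, Moudafi and Maingé [2] studied the hierarchical fixed point problem (in short, H-FPP), which asks for $\bar u\in\mathrm F(U)$ with

$$\langle \bar u-V\bar u,\bar u-u\rangle\le0,\quad\forall u\in \mathrm F(U).\tag{1.1}$$

Moudafi [3] treated it by a Krasnoselski–Mann (KM) iteration of the mappings $T_\sigma:=\sigma V+(1-\sigma)U$.

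In 2021, AlNemer, Ali and Kazmi [1] added Korpelevich's extragradient step [4] and an inertial term, obtaining the scheme

$$\left.\begin{aligned}t_k&=u_k+\eta_k(u_k-u_{k-1}),\\ v_k&=\mathcal P_{\mathcal C}(t_k-\mu h(t_k)),\\ w_k&=\mathcal P_{\mathcal C}(t_k-\mu h(v_k)),\\ u_{k+1}&=(1-\alpha_k)t_k+\alpha_kT_{\sigma_k}w_k.\end{aligned}\right\}\tag{1.2}$$

We keep their parameter conditions. Thus $0<\mu L<1$, $\sigma_k\in[c,d]\subset(0,1)$, the sequence $\{\eta_k\}$ is nondecreasing with $0=\eta_1\le\eta_k\le\eta<1$, and for some $\delta,\varsigma>0$,

$$0<\alpha\le\alpha_k\le\bar\alpha:=\frac{\delta-\eta Q}{\delta(1+Q)},\qquad Q:=\eta(1+\eta)+\eta\delta+\varsigma.\tag{1.3}$$

Let $\Gamma$ be the set of fixed points $\bar u$ of $V$ that solve both (1.1) and the variational inequality $\langle h(\bar u),v-\bar u\rangle\ge0$, $\forall v\in\mathcal C$. They proved weak convergence to a point of $\Gamma$ when $\Gamma\ne\emptyset$.

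KM iterations need not converge strongly [6]. In 1978, however, Baillon, Bruck and Reich [7] proved strong convergence for one odd mapping with constant relaxation. For one linear mapping, Bauschke and Gao [8] and Bartz, Bauschke and Gao [9] allowed variable relaxation. In these results the successive steps commute, which the mappings $T_{\sigma_k}$ need not do.

For noncommuting steps, Sakai [10] proved strong convergence of quasi-periodic products of orthogonal projections. Borodin and Kopecká [11] covered projections onto quasi-symmetric convex sets. Unrestricted products of orthogonal projections can fail to converge strongly [12].

H-FPP (1.1) depends on $U$ only through $\mathrm F(U)$, so one may choose the mapping that represents this set. This suggests the following question.

*Which $U$ make scheme (1.2) converge strongly for every odd $V$ and every sequence of weights in $[c,d]$?*

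In this paper, we approach the question through the numerical range. For an odd monotone mapping $A:\mathcal C\to\mathcal H$, put

$$W(A):=\left\{\frac{\langle Ax,x\rangle+\langle Ax',x'\rangle+\mathrm i\,(\langle Ax',x\rangle-\langle Ax,x'\rangle)}{\|x\|^2+\|x'\|^2}:\ x,x'\in\mathcal C,\ (x,x')\ne(0,0)\right\}.$$

For linear $A$ on $\mathcal H$, this is the usual numerical range of the complexification of $A$. The nondecreasing function

$$m_A(\varepsilon):=\inf\Bigl(\{1\}\cup\bigl\{\kappa/|\nu|:\ \kappa+\mathrm i\nu\in W(A),\ |\nu|>\varepsilon\bigr\}\Bigr),\quad\varepsilon>0,$$

measures the angle between $W(A)$ and the imaginary axis above height $\varepsilon$. Our test is

$$\sum_{j=1}^\infty m_{I-U}\bigl(2^{-2^j}\bigr)=\infty.\tag{1.4}$$

For odd data, with $h$ the gradient of a convex function, (1.4) implies strong convergence with no further condition on $V$ or on the weights. Theorem 3.1 proves this and allows more general $h$. Theorem 4.1 gives the converse, with $h=0$, for linear $U$ of infinite multiplicity. No regularity of $m_{I-U}$ is assumed.

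Numerical ranges were used for the powers of a single product of projections by Delyon and Delyon [13] and by Badea and Seifert [14]. Their sector (Stolz) condition amounts to $\inf_\varepsilon m_{I-U}(\varepsilon)>0$, which is strictly stronger than (1.4).

## 2 Preliminaries

We collect the facts needed for both theorems.

**Lemma 2.1** *Let $\mathcal C=-\mathcal C$ and let $A:\mathcal C\to\mathcal H$ be odd and monotone. For $x,x'\in\mathcal C$, put $q=\langle Ax,x\rangle+\langle Ax',x'\rangle$. Then:*

(a) $|\langle Ax,x'\rangle+\langle Ax',x\rangle|\le q$;

(b) $|\langle Ax,x'\rangle|\le\varepsilon(\|x\|^2+\|x'\|^2)+q/m_A(\varepsilon)$ *whenever* $m_A(\varepsilon)>0$.

*Proof* Monotonicity at the pairs $(x,x')$ and $(x,-x')$ gives (a). By the definition of $m_A$, the right side of (b) bounds $|\langle Ax,x'\rangle-\langle Ax',x\rangle|$. It also bounds $q$, since $m_A\le1$. Together with (a), this gives (b). □

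**Lemma 2.2** ([1, Theorem 3.1]) *If $\Gamma\neq\emptyset$, every sequence generated by (1.2) converges weakly to a point of $\Gamma$.*

For odd data we have $0\in\Gamma$. Since $\eta_1=0$, we may take $u_0=u_1$. Put

$$\xi_k:=t_k-\mu h(v_k)-w_k.$$

This vector is normal to $\mathcal C$ at $w_k$, so symmetry gives

$$|\langle\xi_k,x\rangle|\le\langle\xi_k,w_k\rangle,\quad\forall x\in\mathcal C.\tag{2.1}$$

Hence every term in the following sum is nonnegative:

$$\begin{aligned}D_k:={}&\|u_k-u_{k-1}\|^2+\|u_{k+1}-u_k\|^2+\|t_k-v_k\|^2+\|v_k-w_k\|^2\\&+\langle\xi_k,w_k\rangle+\mu\langle h(v_k),v_k\rangle+\langle(I-U)w_k,w_k\rangle+\langle(I-V)w_k,w_k\rangle.\end{aligned}$$

We shall also use that a nonexpansive mapping $T$ with $T0=0$ satisfies

$$\|(I-T)x\|^2\le2\langle(I-T)x,x\rangle.\tag{2.2}$$

The next lemma is the energy estimate of [1, 5], with the inner product terms retained. In it and in Lemma 2.4, the constant $M$ depends only on $\alpha,\eta,\delta,\varsigma,c,d$ and $\mu L$.

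**Lemma 2.3** *For odd data, $\sup_k\|u_k\|^2+\sum_kD_k\le M\|u_1\|^2$.*

*Proof* Put $\theta=(1-\bar\alpha)/\bar\alpha$ and $b=\eta+\delta\bar\alpha$. By (1.3), $\theta(b-\eta)=(1-\bar\alpha)\delta=bQ$. Hence

$$\theta(1-\eta/b)=Q\ge\eta(1+\eta)+\eta\theta(b-\eta)+\varsigma.$$

As $b+1/b\ge2$, we obtain

$$\theta(1-\eta)^2\ge\eta(1+\eta)+\varsigma.\tag{2.3}$$

The definition of $v_k$ and the Lipschitz condition give

$$\mu\langle h(v_k),w_k-v_k\rangle\ge\langle t_k-v_k,w_k-v_k\rangle-\mu L\|t_k-v_k\|\|w_k-v_k\|.$$

Inserting this in $\|t_k\|^2-\|w_k\|^2=\|t_k-w_k\|^2+2\langle\xi_k+\mu h(v_k),w_k\rangle$, we get

$$\begin{aligned}\|t_k\|^2-\|w_k\|^2\ge{}&(1-\mu L)\bigl(\|t_k-v_k\|^2+\|v_k-w_k\|^2\bigr)\\&+2\langle\xi_k,w_k\rangle+2\mu\langle h(v_k),v_k\rangle.\end{aligned}\tag{2.4}$$

Thus $e_k:=\|t_k\|^2-\|T_{\sigma_k}w_k\|^2\ge\|t_k\|^2-\|w_k\|^2\ge0$. Next, we have

$$\begin{aligned}\|u_{k+1}\|^2&\le\|t_k\|^2-\alpha e_k-\theta\|u_{k+1}-t_k\|^2,\\ \|t_k\|^2&\le(1+\eta_k)\|u_k\|^2-\eta_k\|u_{k-1}\|^2+\eta(1+\eta)\|u_k-u_{k-1}\|^2,\\ \|u_{k+1}-t_k\|^2&\ge(1-\eta)\|u_{k+1}-u_k\|^2-\eta(1-\eta)\|u_k-u_{k-1}\|^2.\end{aligned}$$

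Define

$$E_k=\|u_k\|^2-\eta_k\|u_{k-1}\|^2+\eta\bigl(1+\eta+\theta(1-\eta)\bigr)\|u_k-u_{k-1}\|^2.$$

These three inequalities, (2.3) and $\eta_{k+1}\ge\eta_k$ yield

$$E_{k+1}\le E_k-\varsigma\|u_{k+1}-u_k\|^2-\alpha e_k.$$

Since $E_1=\|u_1\|^2$, we have $\|u_k\|^2\le\eta\|u_{k-1}\|^2+\|u_1\|^2$. Therefore $\|u_k\|^2\le\|u_1\|^2/(1-\eta)$ and $E_k\ge-\eta\|u_1\|^2/(1-\eta)$. It follows that

$$\sum_k\bigl(\|u_{k+1}-u_k\|^2+e_k\bigr)\le M\|u_1\|^2.$$

With (2.4), this controls the first six terms of $D_k$. The last two are controlled by

$$2(1-\sigma_k)\langle(I-U)w_k,w_k\rangle+2\sigma_k\langle(I-V)w_k,w_k\rangle\le e_k+\|w_k-T_{\sigma_k}w_k\|^2$$

and the identity $w_k-T_{\sigma_k}w_k=(w_k-t_k)+(t_k-u_{k+1})/\alpha_k$. □

We remove the inertia with coefficients of the kind used in [15]. Put

$$\gamma_k=\sum_{i\ge0}\eta_k\cdots\eta_{k+i},\qquad y_k=u_k+\gamma_k(u_k-u_{k-1}),\qquad\lambda_k=(1+\gamma_{k+1})\alpha_k.$$

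**Lemma 2.4** *For odd data, we have $y_1=u_1$, $\alpha\le\lambda_k\le1/(1-\eta)$, and*

$$y_{k+1}-y_k=-\lambda_k\bigl[(1-\sigma_k)(I-U)w_k+\sigma_k(I-V)w_k+(t_k-w_k)\bigr].\tag{2.5}$$

*Every point of the segment $[y_k,y_{k+1}]$ is within $M\sqrt{D_k}$ of each of $u_k,v_k,w_k$.*

*Proof* We have $0\le\gamma_k\le\eta/(1-\eta)$ and $\gamma_k=\eta_k(1+\gamma_{k+1})$. Hence $y_{k+1}-y_k=(1+\gamma_{k+1})(u_{k+1}-t_k)$, which is (2.5). The last assertion follows from the first four terms of $D_k$. □

## 3 Strong convergence theorem

We now show that only two of the three operators in the scheme need to be restricted.

**Theorem 3.1** *Let the data be odd, and let $A_0,A_1,A_2$ be the mappings $I-U$, $I-V$, $h|_{\mathcal C}$ in any order. Put $m=\min\{m_{A_1},m_{A_2}\}$ and assume that*

$$\sum_{j=1}^\infty m\bigl(2^{-2^j}\bigr)=\infty.\tag{3.1}$$

*Then, for all weights $\sigma_k\in[c,d]$ and all initial values, the sequence $\{u_k\}$ defined by (1.2) converges strongly to a point of $\Gamma$.*

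The proof compares the orbit with its own translates, as is classical for odd mappings [7, 16]. Here the varying weights add an error that need not be summable.

*Proof* In this proof, $M$ may depend on the orbit and may change from line to line. By (3.1) and monotonicity, $m(\varepsilon)>0$ for all $\varepsilon>0$.

Associate the vectors $(I-U)w_k$, $(I-V)w_k$, $t_k-w_k$ with $I-U$, $I-V$, $h$, respectively. Let $p_k^i$ be the vector associated with $A_i$. Then (2.5) reads

$$y_{k+1}-y_k=-\sum_{i=0}^2b_k^ip_k^i,$$

where all the coefficients $b_k^i$ lie in a compact subinterval of $(0,\infty)$.

Put $\tau_1=0$ and $\tau_{k+1}=\tau_k+b_k^0$. Let $y$ be the piecewise affine curve with $y(\tau_k)=y_k$. For $s\in[\tau_k,\tau_{k+1})$, put $p^i(s)=p_k^i$, $a_i(s)=b_k^i/b_k^0$ and $D(s)=D_k$. Then the $a_i$ are bounded, and

$$y'=-\sum_{i=0}^2a_ip^i,\qquad a_0\equiv1,\qquad\|p^i\|^2\le MD,\qquad\int_0^\infty D<\infty.\tag{3.2}$$

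By Lemmas 2.2–2.4, $y$ is bounded and converges weakly to the weak limit $\bar u\in\Gamma$ of $\{u_k\}$.

We claim that, for all $r,s\ge0$ and $\varepsilon>0$,

$$|\langle p^i(s),y(r)\rangle+\langle p^i(r),y(s)\rangle|\le M\bigl(D(s)+D(r)\bigr),\quad i=0,1,2,\tag{3.3}$$

$$|\langle p^i(s),y(r)\rangle|\le M\varepsilon+M\frac{D(s)+D(r)}{m(\varepsilon)},\quad i=1,2.\tag{3.4}$$

Let $s$ and $r$ belong to steps $k$ and $k'$. By Lemma 2.4, replacing $y(r)$ by $w_{k'}$ or $v_{k'}$ changes $\langle p_k^i,y(r)\rangle$ by at most $M\sqrt{D_kD_{k'}}$. For $I-U$ and $I-V$, the claim now follows from Lemma 2.1 at the points $w_k,w_{k'}$. For $h$, inequality (2.1) gives

$$|\langle t_k-w_k,v_{k'}\rangle-\mu\langle h(v_k),v_{k'}\rangle|\le D_k,$$

and Lemma 2.1 applies at $v_k,v_{k'}$. This proves the claim.

Taking $r=s$ in (3.3) shows that $(\|y\|^2)'$ is integrable. Hence $\varrho:=\lim_{s\to\infty}\|y(s)\|$ exists. It suffices to prove that $\|\bar u\|=\varrho$.

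For $l>0$, put $\phi_l(s)=\langle y(s),y(s+l)\rangle$. Almost everywhere,

$$\begin{aligned}\phi_l'(s)={}&-\sum_{i=0}^2a_i(s)\bigl[\langle p^i(s),y(s+l)\rangle+\langle p^i(s+l),y(s)\rangle\bigr]\\&+\sum_{i=1}^2\bigl(a_i(s)-a_i(s+l)\bigr)\langle p^i(s+l),y(s)\rangle.\end{aligned}$$

The index $0$ is absent from the second sum because $a_0$ is constant. By (3.2)–(3.4),

$$|\phi_l'(s)|\le M\bigl(D(s)+D(s+l)\bigr)+M\min\left\{\sqrt{D(s+l)},\ \varepsilon+\frac{D(s)+D(s+l)}{m(\varepsilon)}\right\}.\tag{3.5}$$

Let $n\ge4$. Averaging over $l\in[n^3,2n^3]$, we find such an $l$ with $\int_0^nD(s+l)\,ds\le Mn^{-2}$. The Cauchy–Schwarz inequality then gives

$$\int_0^n\sqrt{D(s+l)}\,ds\le Mn^{-1/2}.\tag{3.6}$$

Averaging again, we find $T\in[n^7,2n^7]$ with $\int_T^{T+l}D\le Mln^{-7}$. Consequently,

$$\|y(T+l)-y(T)\|^2\le Ml\int_T^{T+l}D\le M/n.\tag{3.7}$$

Let $0\le s_0\le n$. We integrate (3.5), using the first entry of the minimum on $[s_0,n]$ and the second, with $\varepsilon=n^{-8}$, on $[n,T]$. Since $T+l\le n^8$, (3.6) and (3.7) yield

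$$\bigl|\langle y(s_0),y(s_0+l)\rangle-\|y(T)\|^2\bigr|\le M\int_{s_0}^\infty D+\frac M{\sqrt n}+\frac M{m(n^{-8})}\int_n^{n^8}D.\tag{3.8}$$

Now take $n=n_j:=2^{2^j}$, so that $n_j^8=n_{j+3}$. We have

$$\sum_j\int_{n_j}^{n_{j+3}}D<\infty,\qquad\sum_jm(1/n_{j+3})=\infty.$$

Thus the last term in (3.8) tends to zero along a subsequence. Passing to the limit along it, with $s_0$ fixed, gives

$$|\langle y(s_0),\bar u\rangle-\varrho^2|\le M\int_{s_0}^\infty D.$$

Letting $s_0\to\infty$, we obtain $\|\bar u\|=\varrho$. Therefore $y(s)\to\bar u$ strongly, and Lemma 2.4 gives $u_k\to\bar u$ strongly. □

**Remark 3.2** We record some cases in which the hypotheses are easy to check.

(i) Suppose that $Ax\in\partial g(x)$ on $\mathcal C$, with $g$ even and convex. The subgradient inequality at $\pm x'$ gives
$$|\langle Ax,x'\rangle|\le\langle Ax,x\rangle+g(x')-g(x).$$
Adding the same inequality with $x,x'$ exchanged shows that $m_A\equiv1$. This covers $h=0$ and $h=\nabla g$. It also covers $A=I-U$ when $U$ is the projection onto a symmetric closed convex set or the proximal mapping of an even convex function.

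(ii) If $U$ is a finite product of orthogonal projections, then $W(I-U)$ lies in a sector $|\nu|\le\mathrm{const}\cdot\kappa$; see [13, 14]. Hence (1.4) holds.

(iii) If $\mathcal C=\mathcal H$, the mappings $U,V,h$ are affine and $\Gamma\ne\emptyset$, then moving the origin to a point of $\Gamma$ makes the data linear. The test is then applied to the linear parts.

## 4 Converse theorem

A linear operator has *infinite multiplicity* if it is orthogonally equivalent to the direct sum of countably infinitely many copies of itself. Every operator of the form $U_0\oplus U_0\oplus\cdots$ has this property.

**Theorem 4.1** *Let $\mathcal C=\mathcal H$, $h=0$ and $c<d$, and fix $\{\alpha_k\}$, $\{\eta_k\}$ as in Section 1. Let $U$ be a linear nonexpansive mapping of infinite multiplicity for which (1.4) fails. Then, for every $\vartheta\in(0,1)$, there exist a linear nonexpansive $V$, weights $\sigma_k\in[c,d]$ with $\sigma_k\to d$, and $u_0=u_1\ne0$ such that the weak limit $\bar u$ of (1.2) satisfies*

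$$\lim_{k\to\infty}\|u_k-\bar u\|\ge\vartheta\|u_1\|.$$

In the construction, $V$ transports a pulse through a network. The relaxation erodes the pulse unless it keeps getting longer. At each stage we split the pulse into $N$ delayed copies and mix them by a Hadamard matrix. We then remove the resulting signs in a single pass, using the skew part of $U$ and the weights, and obtain a pulse $N$ times longer. The sign patterns are those of complementary sequences [17, 18].

*Proof* Write $A=I-U$ and $m=m_A$. Every $\kappa+\mathrm i\nu\in W(A)$ lies in the disc $|1-\zeta|\le1$. Hence $|\nu|\le1$ and $\nu^2\le2\kappa$, and in particular $m(\varepsilon)>0$.

*Step 1: the scales.* Starting from a large number $\ell_1$, let $N_j$ be the least power of two with $N_j\ge\ell_j^{1/8}$, and put

$$\ell_{j+1}=N_j\ell_j,\qquad\varepsilon_j=\ell_j^{-1/4},\qquad\beta_j=\sum_{i\ge j}\bigl(\varepsilon_i+m(\varepsilon_i)\bigr),\qquad\Delta_j=\sqrt{\beta_j}.$$

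Since $(9/8)^6>2$, each interval $[2^{2^i},2^{2^{i+1}})$ contains at most six of the numbers $1/\varepsilon_j$. As $m$ is nondecreasing and (1.4) fails, $\beta_1$ is finite and tends to zero as $\ell_1\to\infty$. We take $\ell_1$ so large that

$$\beta_1<1,\qquad\Delta_1\le\frac1c-\frac1d,\qquad\ell_1^{1/8}\ge\pi,\qquad\sqrt{\ell_1}\ge\frac1{1-\eta}.$$

All constants $M$ below are independent of $\ell_1$ and $j$.

Since $0<m(\varepsilon_j)<1$ and $W(A)$ is invariant under conjugation, we can choose $\kappa_j+\mathrm i\nu_j\in W(A)$ with $\nu_j>\varepsilon_j$ and $\kappa_j\le2m(\varepsilon_j)\nu_j$. Put $\rho_j=\pi/(\nu_j\Delta_j)$. As $\Delta_j\ge\sqrt{\varepsilon_j}$, we have

$$\rho_j\le\sqrt{\ell_j},\qquad\tfrac12\nu_j^2\rho_j\le\kappa_j\rho_j\le2\pi m(\varepsilon_j)/\Delta_j.\tag{4.1}$$

Put $R_j=(N_j^2+N_j+2)\ell_j$, so that $R_j\le16\ell_j^{5/4}$. Since $\kappa_j\to0$, the definition of $W(A)$ shows that $\inf_{\|x\|=1}\langle Ax,x\rangle=0$. We can therefore choose real numbers $\kappa_j'\in W(A)$ with $\kappa_j'\le\varepsilon_j/R_j$.

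*Step 2: the network and the mapping $V$.* Let $\mathcal G$ be a disjoint union of intervals, called edges, with Lebesgue measure. Each edge has a coordinate $x$ starting at $0$. Stage $j$ consists of:

- one trunk of length $\ell_j$;
- delay edges $p=1,\dots,N_j$, of lengths $p\ell_j$;
- modulating edges $n=1,\dots,N_j$, each of length $(N_j^2+1)\ell_j$.

On the $n$th modulating edge, call the segment $[nN_j\ell_j,\ nN_j\ell_j+\rho_j]$ *active*. Let $\kappa(x)+\mathrm i\nu(x)$ equal $\kappa_j+\mathrm i\nu_j$ on the active segments of stage $j$, and $\kappa_j'$ on the rest of that stage. Choose a piecewise constant field of unit vectors $e(x)$ in the complexification $\mathcal H_{\mathbb C}$ such that

$$(Ae(x),e(x))_{\mathcal H_{\mathbb C}}=\kappa(x)+\mathrm i\nu(x).$$

Regard $L^2(\mathcal G;\mathcal H_{\mathbb C})$ as a real Hilbert space. The pointwise action of $U$ on it is a countable direct sum of copies of $U$. By infinite multiplicity, we may work with this space and this operator in place of $\mathcal H$ and $U$.

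Identify $f\in L^2(\mathcal G;\mathbb C)$ with the function $f(x)e(x)$. These functions form a closed subspace $\mathcal E$, whose orthogonal projection we denote by $P$. Write $A=S+K$ with $S=S^*\ge0$ and $K=-K^*$. For $f\in\mathcal E$,

$$\langle Sf,f\rangle=\int_{\mathcal G}\kappa|f|^2,\qquad PKf=\mathrm i\nu f,\qquad\|Kf\|^2\le2\langle Sf,f\rangle.\tag{4.2}$$

The last inequality follows from (2.2) for $U$ and $U^*$.

For each stage, write $N=N_j$ and fix a Hadamard matrix $H$ of order $N$, so that $H_{np}=\pm1$ and $H^{\mathsf T}H=NI$. Such a matrix exists because $N$ is a power of two. Put $\bar a=(1-d)/d$ and $\omega_j=\exp(-\mathrm i\bar a\nu_j\rho_j)$.

Let $\mathcal D\subset\mathcal E$ consist of the scalar functions that are Lipschitz on each edge, vanish on all but finitely many edges, vanish at the start of the first trunk, and satisfy the following conditions in every stage $j$:

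$$\begin{aligned}f(\text{start of delay edge }p)&=N^{-1/2}f(\text{end of trunk }j),\\ f(\text{start of modulating edge }n)&=N^{-1/2}\sum_pH_{np}\,f(\text{end of delay edge }p),\\ f(\text{end of modulating edge }n)&=\omega_jN^{-1/2}f(\text{start of trunk }j+1).\end{aligned}\tag{4.3}$$

Let $\partial f\in\mathcal E$ be the derivative of the scalar function $f$ along the edges. Each junction in (4.3) preserves the sum of squared moduli, so the boundary terms cancel and $\langle\partial f,f\rangle=0$ on $\mathcal D$. Therefore

$$J\bigl(f-\tfrac12\partial f\bigr):=f+\tfrac12\partial f,\quad f\in\mathcal D,$$

is a well-defined linear isometry on a subspace of $\mathcal E$. Extend $J$ by continuity to the closure of that subspace, and by zero on its orthogonal complement in the whole space.

Set $V=J^*$ and $B=I-V$. Then $V$ is linear and nonexpansive, and its range lies in $\mathcal E$. Also $B^*(f-\frac12\partial f)=-\partial f$. Thus, for every vector $w$ and every $f\in\mathcal D$,

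$$\|w-Pw\|\le\|Bw\|,\qquad\langle Bw,f\rangle=\bigl\langle\tfrac12Bw-w,\partial f\bigr\rangle.\tag{4.4}$$

*Step 3: the weights.* Put $s_1=0$ and $s_{j+1}=s_j+R_j$. During $[s_j,s_{j+1})$ we use the local time $r=s-s_j$ and write $\ell=\ell_j$, $N=N_j$. The time slots

$$I_{np}=\bigl[(nN+p)\ell,\ (nN+p+1)\ell\bigr),\quad1\le n,p\le N,$$

are disjoint subsets of $[0,R_j)$. Put $a_{np}=\bar a$ if $H_{np}=1$, and $a_{np}=\bar a+\Delta_j$ if $H_{np}=-1$. Since $\Delta_j\nu_j\rho_j=\pi$,

$$H_{np}\exp(-\mathrm ia_{np}\nu_j\rho_j)=\omega_j.\tag{4.5}$$

Let $a^*(s)=a_{np}$ when $r\in I_{np}$, and $a^*(s)=\bar a$ otherwise. Define recursively

$$\tau_1=0,\qquad\sigma_k=\frac1{1+a^*(\tau_k)},\qquad\tau_{k+1}=\tau_k+\lambda_k\sigma_k.$$

Then $\sigma_k\in[c,d]$, $\tau_k\to\infty$ and $\sigma_k\to d$. Put $a(s)=a^*(\tau_k)$ on $[\tau_k,\tau_{k+1})$. These intervals have length at most $\sqrt{\ell_1}$, so

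$$a(s)=a_{np}\quad\text{whenever }\sqrt\ell<r-(nN+p)\ell<\ell.\tag{4.6}$$

*Step 4: a comparison curve.* Let $\chi=\chi_j$ be the continuous function on $\mathbb R$ that vanishes outside $[\sqrt\ell,\ell-\sqrt\ell]$, equals $\ell^{-1/2}$ on $[2\sqrt\ell,\ell-2\sqrt\ell]$, and is affine on the two remaining intervals. Then

$$\|\chi\|_2\le1,\qquad\|\chi-\ell^{-1/2}\mathbf 1_{[0,\ell]}\|_2\le2\varepsilon_j,\qquad\|\chi'\|_2^2=2\ell^{-3/2}.\tag{4.7}$$

For $s\in[s_j,s_{j+1})$, define $z(s)\in\mathcal E$ by

$$z(s)(x)=\begin{cases}\chi(r+\ell-x)&\text{on trunk }j,\\ N^{-1/2}\chi(r-x)&\text{on each delay edge of stage }j,\\ N^{-1}\sum_pH_{np}\,\chi(r-p\ell-x)\exp\bigl(-\mathrm ia_{np}\int_0^x\nu\bigr)&\text{on its modulating edge }n,\\ N^{-1/2}\sum_p\chi\bigl(r-(N^2+1+p)\ell-x\bigr)&\text{on trunk }j+1,\end{cases}$$

and by zero elsewhere. The terms of each sum have disjoint supports.

The first two conditions in (4.3) hold by substitution, and the third follows from (4.5). The values at the start of trunk $j$ and at the end of trunk $j+1$ are zero. Hence $z(s)\in\mathcal D$.

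Since $\rho_j\le\sqrt\ell$, the $p$th term on the $n$th modulating edge is nonzero on the active segment only at times covered by (4.6). Thus $z$ is Lipschitz on $[s_j,s_{j+1})$ and, almost everywhere,

$$z'(s)=-\partial z(s)-\mathrm i\,a(s)\nu z(s)=-\partial z(s)-a(s)PKz(s).\tag{4.8}$$

At $r=0$, the function $z(s_j)$ equals $\chi_j$ on trunk $j$ and vanishes elsewhere. The left limit at $r=R_j$ is supported on trunk $j+1$, where it consists of $N$ consecutive copies of $N^{-1/2}\chi_j$. By (4.7), both this limit and $z(s_{j+1})$ are within $2\varepsilon_j$ of the constant $\ell_{j+1}^{-1/2}$ on that trunk. Therefore

$$\|z(s_{j+1})-z(s_{j+1}-)\|\le4\varepsilon_j.\tag{4.9}$$

Each of the four lines defining $z$ contributes at most $1$ to $\|z\|^2$. At every active point, $\int_{s_j}^{s_{j+1}}|z(s)(x)|^2ds\le1/N$, and the active segments of the stage have total length $N\rho_j$. Consequently,

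$$\int_{s_j}^{s_{j+1}}\langle Sz,z\rangle\,ds\le\kappa_j\rho_j+4\varepsilon_j.$$

Separating the derivative of $\chi$ from that of the exponential, we obtain in the same way

$$\int_{s_j}^{s_{j+1}}\|\partial z\|^2ds\le8R_j\|\chi_j'\|_2^2+M\nu_j^2\rho_j\le M\bigl(\varepsilon_j+\nu_j^2\rho_j\bigr).$$

Summing over $j$ and using (4.1) and $\Delta_j<1$, we get

$$\int_0^\infty\bigl(\|\partial z\|^2+\langle Sz,z\rangle\bigr)ds\le M\sum_j\frac{\beta_j-\beta_{j+1}}{\sqrt{\beta_j}}\le2M\sqrt{\beta_1}.\tag{4.10}$$

*Step 5: the orbit follows the curve.* Run (1.2) from $u_0=u_1=z(0)$, and note that $1-2\varepsilon_1\le\|u_1\|\le1$. Let $y$ be piecewise affine with $y(\tau_k)=y_k$. Put $w(s)=w_k$ and $D(s)=D_k$ on $[\tau_k,\tau_{k+1})$. Here $w_k=t_k$, so (2.2) and Lemmas 2.3 and 2.4 give

$$y'=-Bw-aAw,\qquad\|y\|\le M,\qquad\int_0^\infty D\le M,$$

$$\|y-w\|^2+\|Bw\|^2+\langle Sw,w\rangle\le MD.$$

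From (4.4), (4.8) and $\langle Aw,z\rangle=\langle Sw,z\rangle-\langle w,Kz\rangle$, we obtain, almost everywhere,

$$\frac d{ds}\langle y,z\rangle=\bigl\langle w-y-\tfrac12Bw,\partial z\bigr\rangle-a\langle Sw,z\rangle+a\langle w-Py,Kz\rangle.$$

By (4.4), $\|w-Py\|\le\|Bw\|+\|w-y\|$. Hence (4.2) and the Cauchy–Schwarz inequality for $S$ yield

$$\Bigl|\frac d{ds}\langle y,z\rangle\Bigr|\le M\sqrt D\,\bigl(\|\partial z\|^2+\langle Sz,z\rangle\bigr)^{1/2}.$$

We integrate, use (4.10), and account for the jumps by (4.9). This gives

$$\langle y(s_j),z(s_j)\rangle\ge1-M\beta_1^{1/4},\quad\forall j.$$

Choose $\ell_1$ so large that the right side is at least $\vartheta$. The vectors $z(s_j)$ have disjoint supports and norms at most one, so they converge weakly to zero. It follows that

$$\liminf_{j\to\infty}\|y(s_j)-\bar u\|\ge\vartheta.$$

Finally, $|(\|y\|^2)'|\le MD$, so $\|y(s)\|$ converges. By weak convergence, $\|y(s)-\bar u\|$ converges as well. Lemma 2.4 now gives $\lim_k\|u_k-\bar u\|\ge\vartheta\ge\vartheta\|u_1\|$. □

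**Corollary 4.2** *Let $\mathcal C=\mathcal H$, $h=0$ and $c<d$, and fix $\{\alpha_k\}$, $\{\eta_k\}$ as in Section 1. For a linear nonexpansive $U$ of infinite multiplicity, the following are equivalent:*

(a) *condition (1.4) holds;*

(b) *scheme (1.2) converges strongly for every odd nonexpansive $V$, all weights in $[c,d]$ and all initial values;*

(c) *it does so for every linear nonexpansive $V$, all convergent weights in $[c,d]$ and all initial values.*

*Proof* Theorem 3.1 with $A_1=I-U$ and $A_2=h$ gives (a)⇒(b). Clearly (b)⇒(c), and Theorem 4.1 gives (c)⇒(a). □

## 5 Examples

The first example shows that the representation of $\mathrm F(U)$ matters. The second locates the borderline in (1.4). In both, $\mathcal C=\mathcal H$, $h=0$ and $c<d$.

**Example 5.1** Let $\mathcal H$ be a countable orthogonal sum of planes. In each plane take two lines through the origin at an angle $\theta\in\{1,\frac12,\frac13,\dots\}$, with every angle occurring infinitely often. Let $P_1$ and $P_2$ project onto the closed spans of the first and second lines, and put

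$$U_1=P_2P_1,\qquad U_2=P_2P_1+(I-P_2)(I-P_1).$$

Both operators have fixed point set $\{0\}$, so they define the same H-FPP. With $U=U_1$, scheme (1.2) converges strongly for every odd nonexpansive $V$ and all weights. With the Douglas–Rachford operator $U=U_2$, strong convergence fails for some linear $V$, some convergent weights and some initial value.

*Proof* The first assertion follows from Theorem 3.1 and Remark 3.2(ii). On a plane with angle $\theta$, the operator $U_2$ is $\cos\theta$ times the rotation through $\theta$. Thus $\sin^2\theta+\mathrm i\sin\theta\cos\theta\in W(I-U_2)$, which gives $m_{I-U_2}(\varepsilon)=O(\varepsilon)$. Hence Theorem 4.1 applies. □

**Example 5.2** Let $p>0$. Let $I-U$ be the direct sum of infinitely many copies of each of the matrices

$$\begin{pmatrix}\kappa&-\nu\\ \nu&\kappa\end{pmatrix},\qquad\nu=2^{-n},\quad\kappa=\frac{\nu}{(\log\log(1/\nu))^p},\quad n\ge n_0,$$

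where $n_0$ is large enough for $U$ to be nonexpansive. Then the equivalent properties in Corollary 4.2 hold if and only if $p\le1$. In particular, they can hold although the sector condition fails.

*Proof* For small $\varepsilon$, every eigenvalue $\kappa+\mathrm i\nu$ of $I-U$ satisfies

$$|\nu|\le\varepsilon/2+\kappa\bigl(\log\log(2/\varepsilon)\bigr)^p.$$

This condition is closed and convex, and $I-U$ is normal, so it holds throughout $W(I-U)$. Therefore $m_{I-U}(\varepsilon)\ge\frac12(\log\log(2/\varepsilon))^{-p}$. The eigenvalue with $\varepsilon<\nu\le2\varepsilon$ gives an upper bound of the same order. Thus the $j$th term of (1.4) is comparable to $j^{-p}$. □

**Concluding remark 5.1** For odd data, test (3.1) gives strong convergence of the inertial KM-type extragradient scheme for arbitrary weights in $[c,d]$, with one of its three operators unrestricted. For linear $U$ of infinite multiplicity and $h=0$, test (1.4) is necessary and sufficient. Taking countably many copies of a linear operator leaves its numerical range unchanged, so for linear $U$ no weaker condition on the numerical range alone can suffice. We do not know whether the multiplicity assumption in Theorem 4.1 can be removed.
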